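# Training One-Step Generators by Regression with a Multivariate Pinball Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, minimizing the pinball loss at a random quantile level yields a map that turns noise into an exact sample from the data distribution. We determine whether any regression objective can do this in higher dimensions. For every $d$ we construct a fixed noising channel and a bounded reconstruction loss whose risk minimizer, evaluated once on pure noise, samples exactly from any distribution on $[0,1]^d$. The squared Wasserstein error of every generator is at most $Cd\log(2d)$ times its excess risk. The exponent is optimal, and a factor of order $d$ is necessary. On a set of $N$ points the optimal factor is $\Theta(\log N)$. We also prove that two features of the pinball loss cannot be retained. If the training noise is independent of the data, the factor is exponential in $d$. If $d\ge2$, no exact loss is Lipschitz in the generated sample. Finally, we give an approximate version for binary data that uses least squares with polynomially many outputs.

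## 1. Introduction

A one-step generator represents a random vector $Y\in[0,1]^d$ with unknown law $P$ as
$$Y\overset{d}{=}g(U),\tag{1.1}$$
where $U$ is noise with a known law. When $d=1$, such a map can be learned by ordinary regression. Take $U$ uniform on $(0,1)$ and independent of $Y$, and let $\rho_\tau(x)=x(\tau-1\{x\le0\})$ be the pinball loss of Koenker and Bassett (1978). Then
$$\mathbb E\,\rho_U\big(Y-g(U)\big)\tag{1.2}$$
is minimized by the quantile function of $P$, which satisfies (1.1). This is the basis of implicit quantile networks (Dabney et al., 2018; Tagasovska and Lopez-Paz, 2019). Each term of (1.2) involves one observation and one evaluation of $g$, and no other model is needed.

The known multivariate extensions give up part of this property. Geometric quantiles (Chaudhuri, 1996; Koltchinskii, 1997) minimize a convex loss, but they do not map a fixed reference law to $P$. Quantiles based on optimal transport (Carlier et al., 2016; Chernozhukov et al., 2017) do so, but they are defined by a global transport problem. Autoregressive quantile networks (Ostrovski et al., 2018) need $d$ sequential evaluations. One can also encode $Y$ as a real number and apply (1.2). This is exact, but we show below that it is exponentially ill-conditioned.

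The same gap appears in generative modeling. Diffusion and flow matching (Ho et al., 2020; Lipman et al., 2023) are trained by regression and sample in many steps. One-step methods use an adversary, interactions between several generated points (Li et al., 2015), targets computed from a model (Song et al., 2023), or a learned coupling (Peng et al., 2026). Park et al. (2026) report that denoising alone gives poor one-step samples, and they add a distribution-matching stage.

These works leave open whether regression with a fixed channel and a fixed loss can train an exact, well-conditioned one-step generator when $d\ge2$. We know of no earlier formal statement of the question. Section 2.1 gives one, and we answer it with four results.

1. We construct an exact scheme for all Borel laws on $[0,1]^d$. It satisfies $W_1^2\le Cd\log(2d)\times$ excess risk, with the same exponent as the pinball loss.
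2. We show that the factor must be at least of order $d$, and at least of order $2^d$ if the training noise is independent of the data. On $N$ points, the upper and lower bounds match at order $\log N$.
3. We prove that for $d\ge2$ no exact loss is Lipschitz in the generated sample. This rules out losses that are convex or continuously differentiable on $\mathbb R^d$.
4. We give an approximate scheme on $\{-1,1\}^d$ that uses the squared loss, a short noise vector and a fixed decoder.

Several ingredients are classical. Sampling by a randomly perturbed maximum is the Gumbel-max method (Yellott, 1977; Maddison et al., 2014), and tree-structured versions occur in nested logit models (McFadden, 1978). The continuous Gumbel-max method perturbs a density, and the value of a density at a point is not the expectation of a fixed loss. Our construction uses only masses of cells, combined additively through an identity of Dufresne (1990). Hiding an observation in noise and learning to find it is familiar from contrastive learning (van den Oord et al., 2018). Section 6 adapts min-wise hashing (Indyk, 2001) and precision sampling (Andoni et al., 2011; Jowhari et al., 2011).

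Section 2 defines the problem and the loss, and Section 3 states the main theorems. Sections 4 and 5 identify the risk minimizer and bound its margin. Section 6 treats computation and Section 7 concludes. All proofs are in the Appendix.

## 2. Generative regression with a random latent level

Throughout, $\mathcal Y$ is either $[0,1]^d$ with the sup-norm or a finite set with the discrete metric. We write $W_1$ for the Wasserstein distance, which in the finite case is the total variation distance $\mathrm{TV}$. All maps are measurable, and $c,C$ denote positive universal constants.

### 2.1. Regression schemes

**Definition 1.** A *regression scheme* consists of a probability space $(\mathcal U,\nu)$, a function $m:\mathcal U\times\mathcal Y\to[0,\infty)$ with $\int m(u,y)\,\nu(du)=1$ for every $y$, and a loss $L:\mathcal U\times\mathcal Y\times\mathcal Y\to[0,1]$. None of these depends on $P$. The scheme is *uncoupled* if $m\equiv1$.

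In training, an observation $Y\sim P$ is turned into a latent variable $Z$ with density $m(\cdot,Y)$ relative to $\nu$. The risk of a generator $g:\mathcal U\to\mathcal Y$ is
$$\mathcal R_P(g)=\mathbb E\,L(Z,g(Z),Y)=\mathbb E\big[m(U,Y)L(U,g(U),Y)\big],\tag{2.1}$$
where $U\sim\nu$ is independent of $Y$. The excess risk is $\mathcal E_P(g)=\mathcal R_P(g)-\inf_h\mathcal R_P(h)$. In sampling, $g$ is evaluated on pure noise, and $P_g$ denotes the law of $g(U)$.

**Definition 2.** A scheme is *exact* if, for every $P$, the risk has a minimizer and every minimizer $g$ satisfies $P_g=P$. It is *$\kappa$-calibrated* if it is exact and
$$W_1(P_g,P)^2\le\kappa\,\mathcal E_P(g)\qquad\text{for all }P\text{ and }g.$$

Theorems 3 and 5(b) also allow a *decoder*. In that case $g$ and the second argument of $L$ take values in an arbitrary space, and $P_g$ is the law of $\psi(U,g(U))$ for a fixed map $\psi$ into $\mathcal Y$.

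### 2.2. The univariate pinball loss

The objective (1.2) is an uncoupled scheme. Its excess risk is the integral of $|P(Y\le\theta)-\tau|$ over the pairs $(\theta,\tau)$ for which $\theta$ lies between $g(\tau)$ and the true $\tau$-quantile. For fixed $\theta$, a set of levels $\tau$ of measure $s$ contributes at least $s^2/4$. By Jensen's inequality the scheme is therefore $4$-calibrated.

### 2.3. A loss with nested random weights

Call $F$ *Fréchet* if $1/F$ is standard exponential.

**Lemma 1 (Splitting a Fréchet variable).** *For every $n\ge2$ there is a random variable $A\ge0$ such that, for an independent Fréchet $F$,*
$$A+\frac{(1+A)^{1-1/n}}{8n}\,F\overset d=F.$$
*Moreover,*
$$\mathbb P(1+A>x)\le 2/x\quad(x>0),\qquad\mathbb E(1+A)^{1-1/n}\le2n.\tag{2.2}$$
*The bounds (2.2) also hold when $A$ is itself Fréchet.*

Set $b_0=0$. For $j\ge1$ let
$$b_j=2^{j-1}\big(24+4\lceil\log_2d\rceil\big),\qquad n_j=db_j.$$
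The cells of level $j$ are the $2^{n_j}$ dyadic cubes of side $2^{-b_j}$. They are taken half-open, except at the upper boundary of $[0,1]^d$. Under inclusion they form a tree, and $|v|$ denotes the level of a cell $v$.

The noise $U$ assigns three variables to every non-root cell $v$, all mutually independent. They are $\xi_v\sim\mathrm{Gamma}(4)$, $\eta_v\sim\mathrm{Gamma}(3)$, and a variable $A_v$ from Lemma 1 with $n=n_{|v|}$. With this $n$, put
$$\alpha_v=\frac{1+\eta_vA_v}{\xi_v},\qquad \beta_v=\frac{\eta_v(1+A_v)^{1-1/n}}{8n\,\xi_v}.$$
Let $S_v$ be the product of $\beta_x$ over the non-root strict ancestors $x$ of $v$, and define
$$w_v=S_v\alpha_v,\qquad D_j=\max_{|v|=j}(1+A_v)^{1/n_j},\qquad D=\sup_jD_j.$$
The proposed scheme is
$$m(U,y)=\frac1{\Lambda D}\sum_{v\ni y}w_v,\qquad L(U,a,y)=\frac{\sum_{v\ni y,\ v\not\ni a}w_v}{\sum_{v\ni y}w_v}.\tag{2.3}$$
Here the sums exclude the root, and $\Lambda=\mathbb E[D^{-1}\sum_{v\ni y}w_v]$, which by symmetry does not depend on $y$. We set $m=L=0$ if $D$ or $\sum_{v\ni y}w_v$ is infinite. The next lemma shows that this is a null event for every $y$.

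In words, the channel favors large weights on the cells that contain $y$. The loss is the fraction of that weight missed by the prediction $a$.

**Lemma 2 (Properties of the weights).** *For an independent Fréchet $F$ we have $\alpha_v+\beta_vF\overset d=F$. In addition,*
$$\mathbb E\beta_v\le\tfrac14,\qquad\|D_j\|_{n_j/2}\le4,\qquad\|D\|_8\le C,\qquad0<\Lambda\le6n_1.$$

## 3. Main results

### 3.1. Calibration bounds

**Theorem 1 (The cube).** *For every Borel law $P$ on $[0,1]^d$, the scheme (2.3) has an almost surely unique risk minimizer $g_P$, and $g_P(U)\sim P$. Every generator $g$ satisfies*
$$W_1(P_g,P)^2\le\big(\mathbb E\|g(U)-g_P(U)\|_\infty\big)^2\le Cd\log(2d)\,\mathcal E_P(g).$$

No density, smoothness or support condition is imposed on $P$. For finite spaces the loss can be the classification error.

**Theorem 2 (Finite spaces).** *If $|\mathcal Y|=N\ge2$, there is a $(C\log N)$-calibrated scheme with $L(u,a,y)=1\{a\ne y\}$.*

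Since the loss is bounded, standard risk bounds give sampling guarantees, including in the presence of covariates.

**Corollary 1.** *Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $P_x$ be the law of $Y$ given $X=x$. Draw each $Z_i$ independently from $Y_i$ using (2.3). Let $\hat g$ minimize $\sum_iL(Z_i,g(X_i,Z_i),Y_i)$ over a finite class $\mathcal G$. Then*
$$\mathbb E\,W_1\big(P_{\hat g(X,\cdot)},P_X\big)^2\le Cd\log(2d)\Big\{\min_{g\in\mathcal G}\mathbb E\,\mathcal E_{P_X}(g(X,\cdot))+\sqrt{\frac{\log|\mathcal G|}{2n}}\Big\}.$$

### 3.2. Lower bounds

The next theorem applies to approximate schemes as well as exact ones.

**Theorem 3 (Required accuracy).** *Let $|\mathcal Y|=N\ge8$. Consider a scheme, possibly with a decoder, whose risk has a minimizer for every $P$. Suppose that $\mathcal E_P(g)\le\varepsilon$ implies $\mathrm{TV}(P_g,P)\le1/10$, for all $P$ and $g$. Then*
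$$\varepsilon\le\frac4{\log(N/4)}.$$
*If the scheme is uncoupled, then $\varepsilon\le8/N$.*

**Corollary 2.** *A $\kappa$-calibrated scheme on $N\ge8$ points has $\kappa\ge c\log N$. On $[0,1]^d$ with $d\ge3$ it has $\kappa\ge cd$, and $\kappa\ge c2^d$ if it is uncoupled. In either setting, no exact scheme satisfies $W_1^q\le\kappa\mathcal E_P$ with $q<2$ and $\kappa<\infty$.*

Thus Theorem 2 is optimal up to a constant, and Theorem 1 is optimal up to the factor $\log(2d)$. The encoding of $Y$ as a real number mentioned in the introduction is uncoupled, so the exponential bound applies to it.

The loss in (2.3) is irregular as a function of the prediction. Some irregularity is unavoidable.

**Theorem 4 (No Lipschitz loss).** *Let $\mathcal Y=[0,1]^d$ with $d\ge2$. Suppose that $a\mapsto L(u,a,y)$ is Lipschitz for every $(u,y)$, with a constant that may depend on $(u,y)$. Then there are a finitely supported $P$ and a risk minimizer $g$ with $P_g\ne P$.*

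## 4. The law of the risk minimizer

For the scheme (2.3), formula (2.1) becomes
$$\mathcal R_P(g)=1-\frac1\Lambda\,\mathbb E\frac{\Phi(g(U))}D,\qquad\Phi(a)=\sum_{v\ni a}w_vP(v).\tag{4.1}$$
We must therefore locate the maximum of $\Phi$. Extend $\Phi$ to all infinite paths $\omega$ of the tree by summing over $v\in\omega$, and let $V=\sup_\omega\Phi(\omega)$.

For a non-root cell with $P(v)>0$, define $F_v$ and $F_v'$ by
$$S_vP(v)F_v=\sup_{\omega\ni v}\sum_{x\in\omega,\,|x|\ge|v|}w_xP(x),\qquad F_v'=\max_{x\text{ child of }v}\frac{P(x)F_x}{P(v)}.$$
We read $P(x)F_x$ as $0$ when $P(x)=0$, and use the second formula at the root as well. Then
$$F_v=\alpha_v+\beta_vF_v',\qquad V=F'_{\mathrm{root}}.\tag{4.2}$$
Both the maximum and the affine step preserve the Fréchet law. As a result, the way $P$ is spread inside a cell does not affect the chance that the cell is selected.

**Lemma 3 (Nested maxima).** *The variables $V$, $F_v$ and $F_v'$ are Fréchet. Almost surely $\Phi$ has a unique maximizing path $(v_1,v_2,\dots)$, and $v_j$ maximizes $P(x)F_x$ among the children of $v_{j-1}$. This is the path of a point $g_P(U)$ with law $P$.*

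## 5. The margin of the risk minimizer

To convert excess risk into distance, we need to know how much is lost by leaving the optimal cell at level $j$. Define
$$\Delta_j=V-\sup_{\omega\not\ni v_j}\Phi(\omega).$$

**Lemma 4 (Margin bound).** *For all $P$, all $j\ge1$ and all $t>0$,*
$$\mathbb P(\Delta_j/D\le t)\le Ct\prod_{1\le i<j}(15n_i)^2.$$

Each level costs a power of $n_i$, which is the logarithm of the number of cells. The reason is the nearly linear factor $(1+A)^{1-1/n}$ in Lemma 1. A cell of small mass can win only by having a large weight, and it then passes a comparable weight to its descendants. The cell diameters decrease fast enough to absorb the product in Lemma 4, which leads to Theorem 1.

## 6. Computation

The exact schemes use one group of random variables per cell. For a finite space, a small sampling error allows much shorter noise.

Identify $\mathcal Y$ with $\{1,\dots,N\}$, where $N\ge2$. Fix $\delta\in(0,1/2)$ and $r=\lceil15\log(1/\delta)\rceil$. For $u$ uniform on $[0,1)^{r+1}$, define
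$$\chi_y=\sum_{i=0}^ru_iy^i\bmod1,\qquad F_y=-\frac1{\log\chi_y},\qquad m(u,y)=\frac{\min(F_y,N/\delta)}{\Lambda_0}.\tag{6.1}$$
Here $\Lambda_0=\mathbb E\min(F,N/\delta)\le1+\log(N/\delta)$.

For $\mathcal Y=\{-1,1\}^d$ we also define a least squares version. Let $B=\lceil64\Lambda_0^2/\delta^3\rceil$. Add two independent uniform variables $u_0',u_1'$ to the noise, and place the point with index $y$ in bucket $\lfloor B((u_0'+u_1'y)\bmod1)\rfloor$. Let $\varphi(u,y)$ be the $B\times d$ matrix that has the vector $y$ in the row of its bucket and zeros elsewhere. Predictions $a$ lie in the Frobenius ball of radius $\sqrt d$, and
$$L(u,a,y)=\|a-\varphi(u,y)\|_F^2/(4d).\tag{6.2}$$
The decoder returns the signs of the row whose first entry is largest in absolute value.

**Algorithm 1 (Least squares training).**

1. Take an observation $y$, and draw $u_1,\dots,u_r,u_0',u_1'$ uniformly.
2. Draw $\chi\in(0,1)$ with density $\min(-1/\log\chi,\,N/\delta)/\Lambda_0$, and choose $u_0$ so that $\chi_y=\chi$.
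3. Take a gradient step on $\|g(u)-\varphi(u,y)\|_F^2$, and return to step 1.

After training, a sample is obtained by drawing $u$ uniformly and decoding $g(u)$.

**Theorem 5 (Short noise).** *With the channel (6.1), the following hold for all $P$ and $g$.*

*(a) For the loss $1\{a\ne y\}$, we have $\mathrm{TV}(P_g,P)\le3\delta+5\sqrt{\Lambda_0\,\mathcal E_P(g)}$.*

*(b) For the loss (6.2), if $\mathcal E_P(g)\le\delta^4/(256\,d\Lambda_0^2)$, then $\mathrm{TV}(P_g,P)\le11\delta$.*

In part (b), the output dimension and the inverse of the required excess risk are polynomial in $d$ and $1/\delta$. There is no conflict with Theorem 4, since this scheme is approximate and has a decoder.

## 7. Conclusion

Regression with a fixed channel and a fixed loss can train an exact one-step generator in every dimension, with a calibration constant that is nearly linear in the dimension. For this the training noise must depend on the observation, and for $d\ge2$ the loss cannot be Lipschitz in the generated sample.

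Our results concern the objective. We do not claim that its minimizer, which depends on the noise in an oscillatory way, is represented by a small network or found by gradient descent. We also leave open whether the factor $\log(2d)$ in Theorem 1 is needed, and whether an exact loss can be continuous.

## Appendix A. Proofs

### Proof of Lemma 1

Let $B_t$ be a standard Brownian motion. Put $c_t=e^{2B_t-2t}$ and $I_t=2\int_0^tc_s\,ds$. By Lemma B.2, $I_\infty$ is Fréchet.

Let $T$ be the first time at which $c_t=(1+I_t)^{1-1/n}/(8n)$. At time $0$ the left side is larger. It tends to $0$, while the right side is at least $1/(8n)$. By continuity, $T<\infty$ almost surely. The strong Markov property gives $I_\infty=I_T+c_TF$, where $F$ is Fréchet and independent of $I_T$. Take $A=I_T$.

Since $A\le I_\infty$, it suffices to check (2.2) for a Fréchet variable. The first bound is trivial for $x\le2$, and for $x>2$ we have $\mathbb P(F>x-1)\le1/(x-1)\le2/x$. For the second,
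$$\mathbb E(1+F)^{1-1/n}\le1+\mathbb EF^{1-1/n}=1+\Gamma(1/n)\le1+n.\qquad\square$$

### Proof of Lemma 2

By Lemma 1, $\alpha_v+\beta_vF$ has the law of $(1+\eta_vF)/\xi_v$. Write $F=1/E$. The reciprocal of the last expression is $\xi_vE/(E+\eta_v)$. This is a $\mathrm{Gamma}(4)$ variable times an independent $\mathrm{Beta}(1,3)$ variable, so it is standard exponential.

Since $\mathbb E\eta_v=3$ and $\mathbb E\xi_v^{-1}=1/3$, (2.2) gives $\mathbb E\beta_v\le1/4$.

A union bound and (2.2) give
$$\mathbb P(D_j>x)\le2(2/x)^{n_j}\le(3/x)^{n_j}.$$
Integrating, $\mathbb E(D_j/3)^{n_j/2}\le2$. As $n_j\ge24$, this gives $\|D_j\|_{n_j/2}\le4$. Summing the tail bounds over $j$ gives $\mathbb P(D>x)\le2(3/x)^{24}$ for $x\ge6$, so $\|D\|_8\le C$.

For $|v|=j$ we have $\alpha_v/D\le(1+\eta_v)(1+A_v)^{1-1/n_j}/\xi_v$. The right side is independent of $S_v$ and has mean at most $8n_j/3$. Therefore
$$\Lambda\le\sum_{j\ge1}4^{1-j}\cdot\tfrac83n_j\le6n_1.$$
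Positivity holds because the weights are positive and $D<\infty$. $\square$

### Proof of Lemma 3

*Law of the values.* Fix a level $k$, and run the recursion (4.2) upwards from level $k$ with two different boundary conditions. Setting $F'_v=0$ for $|v|=k$ gives a root value $V_k^-$, which increases to $V$ as $k\to\infty$. Setting $F_v'=\tilde F_v$, with fresh independent Fréchet variables $\tilde F_v$, gives a root value $V_k^+$. By Lemma 2, Lemma B.1 and induction, $V_k^+$ is Fréchet. Moreover,
$$0\le V_k^+-V_k^-\le\max_{|v|=k}S_v\beta_vP(v)\tilde F_v\overset d=F\sum_{|v|=k}S_v\beta_vP(v),\tag{A.1}$$
with $F$ an independent Fréchet variable. The last sum has mean at most $4^{-k}$, so the right side tends to $0$ in probability. Hence $V$ is Fréchet.

The same argument in each subtree shows that every $F'_v$ is Fréchet, and then so is every $F_v$. The variables $F'_v$ with $|v|=k$ are independent of each other and of the noise at levels up to $k$.

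*Law of the path.* Define the greedy path by moving from each cell to the child that maximizes $P(x)F_x$. Ties have probability zero. For $|v|\le k$, let $J_v$ be the level-$k$ cell reached greedily from $v$. We claim that $J_v$ has law $P(\cdot\mid v)$ and is independent of $F'_v$.

The claim is trivial for $|v|=k$. Suppose that it holds for the children $x$ of $v$. The pair $(\alpha_x,\beta_x)$ is independent of the noise below $x$, so $J_x$ is independent of $F_x$. The pairs $(F_x,J_x)$ are independent across children. By Lemma B.1, the winning child has law $P(\cdot\mid v)$ and is independent of $F_v'$. The claim follows for $v$.

The greedy path therefore passes through each cell $v$ with probability $P(v)$. So it has the law of the path of $Y\sim P$. In particular, it is almost surely the path of a point $g_P(U)$, and this point has law $P$.

*Optimality.* Along the greedy path put $V_j=S_{v_j}P(v_j)F_{v_j}$. By (4.2), the first $k$ terms of $\Phi$ sum to $V-V_{k+1}$, and
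$$V_1=V,\qquad V_{k+1}=S_{v_k}\beta_{v_k}P(v_k)F'_{v_k}=V_k\Big(1+\frac{\alpha_{v_k}}{\beta_{v_k}F'_{v_k}}\Big)^{-1}.\tag{A.2}$$
The sequence $V_k$ decreases, and it tends to $0$ in probability by the bound in (A.1). Hence the greedy path attains $V$ almost surely. Any other path loses a strictly positive amount at the first level where it departs from the greedy path. $\square$

### Proof of Lemma 4

*Step 1: anti-concentration.* Let $\xi\sim\mathrm{Gamma}(4)$. The density of $1/\xi$ at $z>0$ is $z^{-5}e^{-1/z}/6$. Also
$$\mathbb E[\xi;\,1/\xi>z]=\tfrac16\int_0^{1/z}s^4e^{-s}\,ds\ge\tfrac1{30}z^{-5}e^{-1/z}.$$
The left side is nonincreasing in $z$. Hence, for every real $x$ and every $h>0$,
$$\mathbb P(x<1/\xi\le x+h)\le5h\,\mathbb E[\xi;\,1/\xi>x].\tag{A.3}$$

Fix a cell $v$ of level $j$ with $P(v)>0$, and condition on all the noise except $\xi_v$. This fixes $D$ and the supremum $M$ of $\Phi$ over paths that avoid $v$. The supremum over paths through $v$ has the form $a+b/\xi_v$, where $a$ and $b>0$ are fixed and $b/\xi_v=S_vP(v)F_v$.

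Put $x=(M-a)/b$. Up to null sets, $\{v_j=v\}=\{1/\xi_v>x\}$, and
$$\{v_j=v,\ \Delta_j\le tD\}=\{x<1/\xi_v\le x+tD/b\}.$$
Apply (A.3), remove the conditioning and sum over $v$. This gives
$$\mathbb P(\Delta_j/D\le t)\le5t\,\mathbb E[D/V_j].\tag{A.4}$$

*Step 2: a pathwise bound.* Let $H_i$ be the maximum of $1$ and the variables $1/F'_v$ with $|v|=i$ and $P(v)>0$. These variables are standard exponential, so $\mathbb EH_i^{n_i}\le1+2^{n_i}n_i!$ and $\|H_i\|_{n_i}\le3n_i$.

Since $1+\eta A\le(1+\eta)(1+A)$, every cell of level $i$ satisfies $\alpha_v/\beta_v\le8n_i(1+1/\eta_v)D_i$. By (A.2),
$$\frac1{V_j}\le\frac\Pi V\prod_{i<j}9n_iD_iH_i,\qquad\text{where }\Pi=\prod_{i<j}(1+1/\eta_{v_i}).\tag{A.5}$$

*Step 3: the factor $\Pi$.* Fix a path $x_1,\dots,x_{j-1}$ of cells with positive mass. The greedy path follows it exactly when each $P(x_i)F_{x_i}$ exceeds the corresponding values of its siblings. Raising any of $\eta_{x_1},\dots,\eta_{x_{j-1}}$ cannot decrease any $F_{x_i}$, and it leaves the sibling values unchanged.

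This event is thus increasing in these variables, whereas $\prod_i(1+1/\eta_{x_i})^2$ is decreasing. Apply Lemma B.3 conditionally on the remaining noise, and sum over paths. Since $\mathbb E(1+1/\eta)^2=5/2$, we obtain $\|\Pi\|_2\le2^{j-1}$.

*Step 4: conclusion.* We have $\frac18+\frac18+\frac12+\sum_i3/n_i\le1$, because $\sum_i1/n_i=2/n_1\le1/12$. Hölder's inequality and (A.5) give
$$\mathbb E[D/V_j]\le\|D\|_8\,\|1/V\|_8\,\|\Pi\|_2\prod_{i<j}9n_i\|D_i\|_{n_i/2}\|H_i\|_{n_i}\le C\prod_{i<j}216\,n_i^2.$$
Substituting in (A.4) proves the lemma. $\square$

### Proof of Theorem 1

By (4.1) and Lemma 3, $g_P$ is the almost surely unique minimizer, and $g_P(U)\sim P$. For any $g$,
$$\Lambda\,\mathcal E_P(g)=\mathbb E\big[(V-\Phi(g(U)))/D\big].$$
If $g(U)\notin v_j$, the integrand is at least $\Delta_j/D$. Lemma 4 and Markov's inequality give, for every $t>0$,
$$\mathbb P(g(U)\notin v_j)\le Ct\prod_{i<j}(15n_i)^2+\frac{\Lambda\,\mathcal E_P(g)}t.$$
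If $j$ is the first level with $g(U)\notin v_j$, then $\|g(U)-g_P(U)\|_\infty\le2^{-b_{j-1}}$. Optimizing $t$ and summing over $j$, we obtain
$$\mathbb E\|g(U)-g_P(U)\|_\infty\le C\sqrt{\Lambda\,\mathcal E_P(g)}\ \sum_{k\ge0}2^{-b_k}\prod_{i=1}^k15n_i.$$

Since $b_k\ge\frac12\sum_{i\le k}b_i$, the $k$th term is at most $\prod_{i=1}^k15db_i2^{-b_i/2}$. The function $x2^{-x/2}$ decreases for $x\ge3$. With $s=\lceil\log_2d\rceil$, each factor is therefore at most $15(24+4s)2^{-12-s}<1/2$. So the series is at most $2$. Finally, $\Lambda\le6n_1\le Cd\log(2d)$. $\square$

### Proof of Theorem 2

Use a tree with a single level, whose cells are the points of $\mathcal Y$. Let $n=\max(24,\lceil\log_2N\rceil)$, and take each $A_y$ Fréchet. Define
$$\alpha_y=\frac{1+\eta_yA_y}{\xi_y},\qquad D=\max_y(1+A_y)^{1/n},\qquad m(U,y)=\frac{\alpha_y}{\Lambda D},$$
where $\Lambda=\mathbb E[\alpha_y/D]$. As in Lemma 2, the $\alpha_y$ are independent Fréchet variables, $\|D\|_2\le4$ and $\Lambda\le8n/3$.

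Formula (4.1) holds with $\Phi(a)=P(a)\alpha_a$. By Lemma B.1, the maximizer $g_P(U)$ is unique and has law $P$, and the maximum $V$ is Fréchet. Step 1 in the proof of Lemma 4 gives
$$\mathbb P(\Delta_1/D\le t)\le5t\|D\|_2\|1/V\|_2\le30t.$$
Thus $\mathbb P(g(U)\ne g_P(U))\le30t+\Lambda\mathcal E_P(g)/t$ for all $t>0$. Optimizing $t$ gives $\mathrm{TV}(P_g,P)^2\le320\,n\,\mathcal E_P(g)$. $\square$

### Proof of Corollary 1

Apply Theorem 1 conditionally on $X$ and the training data. The losses lie in $[0,1]$, so Hoeffding's maximal inequality shows that the expected risk of $\hat g$ exceeds the smallest risk in $\mathcal G$ by at most $\sqrt{\log|\mathcal G|/(2n)}$. $\square$

### Proof of Theorem 3

Fix $1\le n\le N/4$. Let $Y_1,\dots,Y_n$ be uniform on $\mathcal Y$, independent of each other and of $U$, and let $P$ be their empirical law.

Choose in advance one risk minimizer for every empirical law, and an arbitrary generator for the empty sample. Let $g$ be the choice for $P$, and $g_i$ the choice for the sample without $Y_i$. Write $z$ and $z_i$ for their decoded outputs at $U$. Then $z_i$ is independent of $Y_i$, so $\mathbb P(z_i=Y_i)=1/N$.

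Put $\ell=mL$. For almost every $u$,
$$\sum_{j\ne i}\ell(u,g_i(u),Y_j)\le\sum_{j\ne i}\ell(u,g(u),Y_j),$$
since otherwise $g_i$ could be improved by using $g$ on the exceptional set. Hence replacing $g(u)$ by $g_i(u)$ raises $\int\ell(u,\cdot,y)\,P(dy)$ by at most $m(u,Y_i)/n$.

Let $G$ be the event that $z\in\{Y_1,\dots,Y_n\}$ and that, for all $i$, both $z_i\ne Y_i$ and $m(U,Y_i)\le n\varepsilon$. The hypothesis applied to $g$ gives
$$\mathbb P(G)\ge1-\tfrac1{10}-\tfrac14-n\,\mathbb P\big(m(U,Y_1)>n\varepsilon\big).\tag{A.6}$$
On $G$, let $I$ be the first index with $z=Y_I$. Then $z_I\ne z$.

For $H\subseteq\mathcal Y$, let $g^H$ equal $g_I$ when $G$ holds, $z\notin H$ and $z_I\in H$. Let it equal $g$ otherwise. Then $\mathcal E_P(g^H)\le\varepsilon$, so $P_{g^H}(H)-P(H)\le1/10$.

Now average over the sample and over a uniformly random subset $H$. The mean of $P_{g^H}(H)$ is $\frac12+\frac14\mathbb P(G)$, and the mean of $P(H)$ is $\frac12$. Hence $\mathbb P(G)\le2/5$, and (A.6) yields
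$$\mathbb P\big(m(U,Y_1)>n\varepsilon\big)\ge\frac1{4n},\qquad1\le n\le N/4.\tag{A.7}$$
Therefore
$$1=\mathbb E\,m(U,Y_1)\ge\varepsilon\sum_{n\le N/4}\frac1{4n}\ge\frac\varepsilon4\log\frac N4.$$
If $m\equiv1$, then (A.7) with $n=\lfloor N/4\rfloor$ forces $\varepsilon<1/\lfloor N/4\rfloor\le8/N$. $\square$

### Proof of Corollary 2

On a finite set, apply Theorem 3 with $\varepsilon=1/(100\kappa)$.

On the cube, restrict the data to $\{0,1\}^d$ and decode by rounding to a nearest vertex. A prediction that rounds to the wrong vertex is at distance at least $1/2$ from the right one. So the total variation error after rounding is at most $2W_1$. Apply Theorem 3 with $N=2^d$ and $\varepsilon=1/(400\kappa)$.

For the last claim, take two points at distance $1$. Let $P_k$ give them masses $k/n$ and $1-k/n$, and let $g_k$ be a minimizer for $P_k$. The risk of $g_k$ is affine in the first mass, with some slope $s_k\in[-1,1]$. Hence
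$$\mathcal E_{P_k}(g_{k+1})+\mathcal E_{P_{k+1}}(g_k)=(s_k-s_{k+1})/n.$$
Summing over $0\le k<n$ shows that $\mathcal E_{P_k}(g_{k+1})\le2/n^2$ for some $k$. By exactness, the corresponding distance is $1/n$. Let $n\to\infty$. $\square$

### Proof of Theorem 4

Suppose that for every finitely supported $P$, every minimizer has law $P$.

*Step 1: fixing the noise.* Fix such a $P$. By Lemma B.4, for each coordinate there are measurable pointwise minimizers of $\int m(u,y)L(u,\cdot,y)\,P(dy)$ that make this coordinate largest and smallest. Both have law $P$, so the two extreme values agree almost surely. Thus the pointwise minimizer is almost surely unique, and it lies in the support of $P$.

Restrict observations and predictions to a two-dimensional face $Q$ of the cube, with its Euclidean metric and planar measure. Write $f_y(a)=m(u,y)L(u,a,y)$. By Fubini's theorem, we can fix one $u$ with the following two properties.

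(a) For almost every $y\in Q$, the unique minimizer of $f_y$ on $Q$ is $y$.

(b) For every $k$, almost every $(y_1,\dots,y_k)\in Q^k$ and all $p_i\ge0$, the minimum of $\sum_ip_if_{y_i}$ on $Q$ is attained at one of the $y_i$.

Property (b) is obtained first for rational weights and then for all weights by continuity.

*Step 2: the gradients are parallel.* We show that for almost every $(y,z)$,
$$\det(\nabla f_y,\nabla f_z)=0\quad\text{almost everywhere on }Q.\tag{A.8}$$
Take $(y,z)$ such that, for every $n$, property (b) holds for $(y,z,x_1,\dots,x_n)$ for almost all $x_1,\dots,x_n$. Almost every pair qualifies.

Suppose that (A.8) fails. Using (a), we can find $K,\gamma>0$ and a set $E$ of positive measure in the interior of $Q$, of diameter at most $\gamma/K$, such that every $x\in E$ satisfies the following:

- $f_y$ and $f_z$ are differentiable at $x$, and $|\det(\nabla f_y(x),\nabla f_z(x))|\ge1/K$;
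- $f_x$ is $K$-Lipschitz;
- $\min\{f_x(y),f_x(z)\}\ge f_x(x)+3\gamma$.

Choose $\tau>0$ so that $sf_y+tf_z$ has oscillation at most $\gamma$ whenever $s,t\in[0,\tau]$. By the theorems of Rademacher and Fubini, there are $x_1,\dots,x_n\in E$ for which (b) holds and each $f_{x_j}$ is differentiable at every $x_i$ with $i\ne j$. Consider
$$\frac1n\sum_{j=1}^nf_{x_j}+sf_y+tf_z,\qquad(s,t)\in[0,\tau]^2.$$
Its value at $x_1$ is smaller by at least $\gamma$ than its values at $y$ and $z$. By (b), it is minimized at some $x_i$. At this interior minimum,
$$\Big|\frac1n\sum_{j\ne i}\nabla f_{x_j}(x_i)+s\nabla f_y(x_i)+t\nabla f_z(x_i)\Big|\le\frac Kn.$$
For each $i$, the pairs $(s,t)$ satisfying this inequality form a set of area at most $\pi K^3/n^2$. These $n$ sets cover $[0,\tau]^2$, so $\tau^2\le\pi K^3/n$. This fails for large $n$, which proves (A.8).

*Step 3: a topological contradiction.* Choose $z$ satisfying (a) such that (A.8) holds for almost every $y$. The Lipschitz function $f_z$ is not constant, so its gradient is nonzero on a set of positive measure. Choose an interior point $y$ of $Q$ in this set that satisfies (a) and (A.8). Define
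$$\Psi=\big(f_y-f_y(y),\ f_z-f_z(y)\big),\qquad e=\nabla f_z(y)/|\nabla f_z(y)|.$$
For small $r>0$, the second coordinate of $\Psi(y+se)$ has the sign of $s$ whenever $0<|s|\le r$. Take a half-disc in $Q$ with this segment as its diameter. By (a), the first coordinate of $\Psi$ is at least some $2h>0$ on the semicircle.

The image of the boundary of the half-disc meets the ray $\{(s,0):s\le h\}$ only when the boundary passes through $y$. There it crosses from one open half-plane to the other. Its winding number about $(h,0)$ is therefore $\pm1$, and the image of the half-disc contains a neighborhood of $(h,0)$.

On the other hand, $\Psi$ is Lipschitz and its Jacobian vanishes almost everywhere. By the area formula its image has measure zero. This is a contradiction. $\square$

### Proof of Theorem 5

A nonsingular integer matrix induces a map of the torus that preserves the uniform law. Applied to Vandermonde matrices, this shows that the $F_y$ are $(r+1)$-wise independent Fréchet variables.

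Write $p_y=P(y)$. For $t>0$, consider the disjoint events
$$G_y=\{p_yF_y>p_xF_x+t\ \text{ for all }x\ne y\}.$$
We first prove that
$$\mathbb P(G_y)\ge p_y(1-2\delta-5t).\tag{A.9}$$

Assume $p_y>0$. The variable $s=1/(p_yF_y)$ has density $p_ye^{-p_ys}$. Condition on a value $s\le s_0:=\min\{\log(1/\delta),1/(2t)\}$, and put $\sigma=s+2ts^2$. Then $\sigma\le2s_0$ and $1/\sigma\le1/s-t$. So $G_y$ holds if none of the events $\{p_xF_x\ge1/\sigma\}$, $x\ne y$, occurs.

These events are $r$-wise independent, with probabilities $1-e^{-p_x\sigma}$ whose sum is at most $\sigma$. The Bonferroni bounds of orders $r-1$ and $r$ are the same as under full independence, and they differ by at most $\sigma^r/r!$. Hence
$$\mathbb P(G_y\mid s)\ge e^{-(1-p_y)\sigma}-\frac{(2s_0)^r}{r!}.$$
Since $r\ge2e^2s_0$, the last term is at most $e^{-r}\le\delta^{15}$. Integrating over $s$,
$$\frac{\mathbb P(G_y)}{p_y}\ge\int_0^{s_0}e^{-s}(1-2ts^2)\,ds-s_0\delta^{15}\ge1-e^{-s_0}-4t-\delta.$$
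As $e^{-s_0}\le\delta+t$, this gives (A.9).

Let $\hat y$ be the output of the generator. Since $\mathrm{TV}(P_g,P)=\sum_y(p_y-\mathbb P(\hat y=y))_+$, we obtain
$$\mathrm{TV}(P_g,P)\le2\delta+5t+\sum_y\mathbb P(G_y,\ \hat y\ne y).\tag{A.10}$$
Put $q_y=p_y\min(F_y,N/\delta)$. With probability at least $1-\delta$, no $F_y$ is truncated.

*(a)* Here $\Lambda_0\mathcal E_P(g)=\mathbb E[\max_yq_y-q_{\hat y}]$. On $G_y$, with no truncation and $\hat y\ne y$, the integrand is at least $t$. So the sum in (A.10) is at most $\delta+\Lambda_0\mathcal E_P(g)/t$. Optimizing $t$ proves (a).

*(b)* Take $t=\delta$. Let $T=\sum_yq_y$ and $a^*=T^{-1}\sum_yq_y\varphi(U,y)$. Then $\mathbb ET=\Lambda_0$, the matrix $a^*$ is the pointwise minimizer, and
$$\mathbb E\big[T\|g(U)-a^*\|_F^2\big]=4d\Lambda_0\,\mathcal E_P(g)\le\frac{\delta^4}{64\Lambda_0}.$$
By Markov's inequality, outside an event of probability $2\delta$ we have both $T\le\Lambda_0/\delta$ and $T\|g(U)-a^*\|_F^2\le\delta^3/(64\Lambda_0)$. Together these give $T\|g(U)-a^*\|_F\le\delta/8$.

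If a bucket contains the weights $x_1\ge x_2\ge\cdots$, then $(\sum_{k\ge2}x_k)^2\le\sum_{k\ne l}x_kx_l$. By pairwise independence, the right side summed over all buckets has mean at most $\Lambda_0^2/B\le\delta^3/64$. Hence, with probability at least $1-\delta$, every bucket has $\sum_{k\ge2}x_k\le\delta/8$.

Suppose that both bounds hold, no weight is truncated and $G_y$ occurs. Each row of $Tg(U)$ is then entrywise within $\delta/4$ of $q_xx$, where $x$ is the heaviest point of its bucket, or within $\delta/4$ of zero if the bucket is empty. Since $q_y>q_x+\delta$ for all $x\ne y$, the decoder selects the row of $y$ and reads its signs correctly.

The sum in (A.10) is therefore at most $4\delta$, and $\mathrm{TV}(P_g,P)\le11\delta$. $\square$

## Appendix B. Supporting lemmas

**Lemma B.1 (Gumbel-max identity; see Yellott, 1977).** *Let $F_1,\dots,F_k$ be independent Fréchet variables, and let $p_i\ge0$ have sum $p>0$. Then $\max_ip_iF_i/p$ is Fréchet. The maximizing index is almost surely unique, equals $i$ with probability $p_i/p$, and is independent of the maximum.*

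**Lemma B.2 (Dufresne, 1990).** *If $B$ is a standard Brownian motion and $\mu>0$, then $2\int_0^\infty e^{2B_t-2\mu t}\,dt$ has the law of the reciprocal of a $\mathrm{Gamma}(\mu)$ variable.*

**Lemma B.3 (Harris, 1960).** *Let $f$ and $h$ be nonnegative functions of finitely many independent real random variables. If $f$ is coordinatewise nondecreasing and $h$ is coordinatewise nonincreasing, then $\mathbb E[fh]\le\mathbb Ef\,\mathbb Eh$.*

**Lemma B.4 (Aliprantis and Border, 2006, Theorem 18.19).** *Let $K(u)$ be a weakly measurable family of nonempty compact subsets of a separable metric space. Let $f(u,a)$ be measurable in $u$ and continuous in $a$. Then the sets $\operatorname{argmin}_{a\in K(u)}f(u,a)$ are nonempty and compact, form a measurable family, and admit a measurable selection.*
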